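\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE Exact means of ambiguous rotations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The sample mean of orientations of a symmetrical object maximizes a function that can have several local maxima. It is shown that, for every crystallographic symmetry group and a natural tensor embedding, one semidefinite program of fixed size gives the mean exactly for all samples. Equivalently, the set of possible mean tensors is a projection of a spectrahedron. For cubic crystals, an explicit necessary and sufficient condition for a stationary point to be a mean is given, and the possible sets of tied means are described. An example involving twinned crystals is included.
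\end{abstract}

\section{Introduction}

Averages of crystal orientations are needed in texture analysis and in the design of polycrystalline materials. The same calculation arises in fitting cubic symmetry to elasticity tensors (Azzi et al., 2022) and in generating hexahedral meshes (Palmer et al., 2020). An orientation is a point $[U]$ of $SO(3)/K$, where $K$ is the finite symmetry group of the object. Arnold et al.\ (2018) map $[U]$ to a tensor $t([U])$ and define a sample mean as a maximizer of $\langle \bar t, t([U])\rangle$, where $\bar t$ is the average of the observed tensors. This is also the maximum likelihood estimate of location in their exponential model. If $K$ is trivial then a singular value decomposition gives the mean. In general the problem is not convex, and gradient ascent, as used by Hielscher \& Lippert (2021), need not find a global maximum.

Semidefinite relaxation is a natural remedy. For cubic symmetry, Palmer et al.\ (2020) found a small relaxation to be numerically exact on $10^6$ random inputs and conjectured that it is generically exact. Exactness is known for inputs close to the embedded manifold (Cifuentes et al., 2022). The relaxations of intrinsic means studied by Mixon et al.\ (2026) are often, but not always, exact. General theory gives finite convergence of the hierarchy of Lasserre (2001) for generic data, at an order that may depend on the data (Nie, 2014).

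Whether one program serves for all data is a question about the convex hull of the embedded manifold. The answer is yes for curves (Scheiderer, 2018a) and for orbits of polar representations (Sanyal et al., 2011; Kobert \& Scheiderer, 2022), which cover the groups $C_1$ and $D_2$. On the other hand, every semialgebraic set of dimension at least 2 has a polynomial image whose closed convex hull has no semidefinite description (Scheiderer, 2018b).

The purpose of this paper is to show that one program does serve for all data when $K$ is cyclic, dihedral, tetrahedral or octahedral, and so for all crystals. The result is stated in \S2. Section 3 solves the cubic optimality problem explicitly. Section 4 gives a general bound on degrees of sums of squares, which is applied in \S5. The proof does not evaluate the size of the program, so the conjecture of Palmer et al.\ about the smallest relaxation is not settled. The icosahedral group is not covered.

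\section{Mean tensors and sample means}

\subsection{Embeddings}

Let $u_1,u_2,u_3$ be the columns of $U$ in $SO(3)$. The embeddings $t_K$ to be used are given in Table 1. For $T$, $O$ and $D_r$ with $r$ odd, they are those of Arnold et al.\ (2018), up to scale. For the other groups they differ from those. Each has expectation zero under the uniform distribution.

\begin{table}[ht]
\begin{center}
\caption{Embeddings of $SO(3)/K$.}
\begin{tabular}{ll}
\hline
Group, $K$ & $t_K([U])$\\
\hline
$C_r\quad(r\ge1)$ & $\otimes^r(u_1+\mathrm{i}u_2)$\\
$D_r\quad(r\ge2)$ & $\re\otimes^r(u_1+\mathrm{i}u_2)$\\
$T$ & $\mathrm{symm}(u_1\otimes u_2\otimes u_3)$\\
$O$ & $\sum_a\otimes^4u_a-(3/5)\,\mathrm{symm}(I\otimes I)$\\
\hline
\end{tabular}

\smallskip
{\small Complex tensors are regarded as pairs of real tensors.}
\end{center}
\end{table}

Let $\cM_K$ be the convex hull of the image of $t_K$. It is the set of expectations of $t_K$ under all distributions of orientation. The 9-dimensional body $\cM_O$ is the hull of fourth-order texture coefficients used in materials design (Adams et al., 2013).

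\subsection{Semidefinite programs}

By a polynomial on $SO(3)$ is meant a polynomial in the entries of $U$. Fix $k$ such that $t_K$ has degree at most $2k$. Consider the linear functionals $\Lambda$ on polynomials of degree at most $2k$ that satisfy
\begin{equation}
\Lambda(1)=1,\qquad \Lambda(p^2)\ge0\quad\text{whenever }\deg p\le k .
\label{sdp}
\end{equation}
This is a linear matrix inequality in $\Lambda$. Every expectation satisfies it, so the set $\cM_K^{(k)}$ of tensors $\Lambda(t_K)$ contains $\cM_K$.

\begin{theorem}
For each group $K$ in Table 1 there is an integer $k$ such that $\cM_K^{(k)}=\cM_K$.
\end{theorem}

Thus, for any sample, maximizing $\langle\bar t,\Lambda(t_K)\rangle$ subject to (\ref{sdp}) gives the exact maximum. The optimal tensors $\Lambda(t_K)$ form the convex hull of the images of the sample means. If the mean $[\bar U]$ is unique then $\Lambda(t_K)=t_K([\bar U])$. The program does not grow with the sample size, and no assumption of concentration or genericity is needed.

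\section{Cubic symmetry}

\subsection{Coordinates}

In this section $(i,j,k)$ is any cyclic permutation of $(1,2,3)$, and $u_{ai}$ is the $i$th entry of $u_a$. Affine coordinates for $t_O([U])$ are
\[
d_i=\sum_a u_{aj}^2u_{ak}^2,\qquad c_i=\sum_a u_{ai}^2u_{aj}u_{ak},\qquad
y_i=\sum_a u_{aj}u_{ak}(u_{aj}^2-u_{ak}^2).
\]
Let $N=N(U)$ be the symmetric matrix with $N_{ii}=d_i$ and $N_{jk}=c_i$. Then
\[
N(U)=\sum_a m(u_a)m(u_a)^\T,\qquad m(x)=(x_2x_3,\,x_3x_1,\,x_1x_2)^\T .
\]
The tensor $\sum_a\otimes^4u_a$ acts on symmetric matrices as the orthogonal projection $P$ onto the span of the $u_au_a^\T$. In the orthonormal basis $e_ie_i^\T$, $2^{-1/2}(e_je_k^\T+e_ke_j^\T)$,
\begin{equation}
P=\begin{pmatrix} I-D & W\\ W^\T & 2N\end{pmatrix},
\label{P}
\end{equation}
where $D$ is symmetric, $D_{ii}=d_j+d_k$, $D_{jk}=-d_i$, and
\[
(W_{ii},W_{ji},W_{ki})=2^{-1/2}(2c_i,\;y_i-c_i,\;-y_i-c_i).
\]
If $U$ has a small rotation vector $\omega$ then
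\begin{equation}
y=2\omega+O(\|\omega\|^2),\qquad N(U)=3\diag(\omega_i^2)-\omega\omega^\T+O(\|\omega\|^3).
\label{local}
\end{equation}

\subsection{A light cone}

Use $d_i$ and $c_i$ also for the entries of an arbitrary symmetric $N$, and put
\[
N*N'=\tfrac12\sum_i(d_j+d_k)d_i'-4\sum_ic_ic_i'.
\]
This symmetric form has signature $(1,5)$, and $N*I=\tr N$. Its forward cone
\[
L=\{N: N*N\ge0,\ \tr N\ge0\}
\]
is self-dual. Two non-zero elements of $L$ are orthogonal only if they lie on the same ray of $\partial L$. If $\hat N$ is obtained from $N$ by replacing $d_i$ by $(d_j+d_k)/2$ then
\begin{equation}
N*N=(\tr\hat N)^2-2\tr(\hat N^2).
\label{hat}
\end{equation}
The seven rays through $e_ie_i^\T$ and $3I-ss^\T$, $s\in\{\pm1\}^3$, will be called exceptional.

\begin{lemma}
\begin{enumerate}
\item[(i)] $N(U)$ is singular and lies in $\partial L$. It is zero only if $[U]=[I]$.
\item[(ii)] If $N\in\partial L$ and $N\kappa=0$, where $\kappa_1\kappa_2\kappa_3(\kappa_1^2-\kappa_3^2)\ne0$, then $N$ is a limit of positive multiples of matrices $N(U)$.
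\item[(iii)] A non-exceptional ray contains $N(U)$ for at most one $[U]\ne[I]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The eigenvalues of both $D$ and $2N$ are the squared sines of the principal angles between the range of $P$ and the space of diagonal matrices. As $D$ is singular, so is $N$. Equating the sums of principal $2\times2$ minors gives $3\sum d_jd_k=4\sum(d_jd_k-c_i^2)$, which is $N*N=0$. If $N=0$ then each $u_a$ has only one non-zero entry.

(ii) Put $v=(-\kappa_1,\kappa_2/2,-\kappa_3)^\T$ and $\Delta=\diag(1,0,-1)$. The matrices
\[
X_1=\Delta+s\,vv^\T,\qquad X_2=s\|v\|^2X_1-X_1^2=-\Delta^2+s(\|v\|^2\Delta-\Delta vv^\T-vv^\T\Delta)
\]
are affine in the real parameter $s$. Their off-diagonal entries form the columns of $sZ$, where $Z=(m(v),\Delta m(v))$ has range $\kappa^\perp$. Let $\Gamma(s)$ be the Gram matrix of their traceless parts. For all but finitely many $s$, $X_1$ has distinct eigenvalues. The projection $P$ of its eigenframe $U_s$ then has range spanned by $I,X_1,X_2$, so that
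\[
N(U_s)=s^2Z\,\Gamma(s)^{-1}Z^\T .
\]
This is a positive multiple of $Z\,\mathrm{adj}\,\Gamma(s)Z^\T$, a polynomial of degree at most 2 in $s$. Its direction is not constant, because $\Gamma(0)$ is diagonal and non-zero, whereas the coefficient of $s^2$ in $\Gamma_{12}$ is $-\|v\|^2v^\T\Delta v/3\ne0$.

By (i), this polynomial maps into the conic $N*N=0$ of the projective plane $\{N:N\kappa=0\}$. The conic contains no real line. A non-constant quadratic map into such a conic parametrizes the whole of it as $s$ runs over $\R\cup\{\infty\}$.

(iii) From $P^2=P$ it follows that $DW=2WN$ and $2N=W^\T W+4N^2$. In column $i$ of the first equation, the difference of entries $j$ and $k$, and entry $i$, give
\begin{align}
2(\hat Ny)_i&=-3c_i(d_j-d_k), \label{q1}\\
(d_j-d_k)y_i+2c_ky_j-2c_jy_k&=(4d_i-3d_j-3d_k)c_i-4c_jc_k. \label{q2}
\end{align}
These are homogeneous, so rescale $(d,c,y)$ to make $\tr N=2$. If $\hat N$ is invertible then the ray determines $y$ through (\ref{q1}), and $2N=W^\T W+4N^2$ determines the original scale. Hence the ray determines $[U]$.

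If $\hat N$ is singular then (\ref{hat}) gives $\hat N=I-\delta\delta^\T$ for a unit vector $\delta$. Put $w_i=\delta_i^2$. Then $d_i=2w_i$, $c_i=-\delta_j\delta_k$ and, by (\ref{q1}), $y_i=3\delta_j\delta_k(w_j-w_k)+\lambda\delta_i$ for some $\lambda$. Now (\ref{q2}) becomes
\[
\delta_j\delta_k\{(w_j-w_k)^2-(1+w_i)(1-3w_i)\}=0 .
\]
If no $\delta_i$ vanishes then every $w_i\le1/3$, and so every $w_i=1/3$. If $\delta_i=0\ne\delta_j\delta_k$ then $|w_j-w_k|=1$, which is impossible. Otherwise $\delta=\pm e_i$. Thus the ray is exceptional.
\end{proof}

\subsection{A test for the mean}

To decide whether $[M]$ is a mean of $[U_1],\dots,[U_n]$, let $\bar d,\bar c,\bar y$ be the averages of the coordinates of $M^\T U_1,\dots,M^\T U_n$. Define the symmetric matrix $B$ by
\begin{equation}
B_{ii}=2-8(\bar d_1+\bar d_2+\bar d_3)+14\bar d_i,\qquad B_{jk}=7\bar c_i/2 .
\label{B}
\end{equation}
Calculating the trace of the product of two matrices of the form (\ref{P}) gives
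\[
\langle\bar t,t_O([M])\rangle-\langle\bar t,t_O([MU])\rangle=B*N(U)-2\bar y^\T y(U).
\]
By (\ref{local}), $[M]$ is stationary if and only if $\bar y=0$, and
\begin{equation}
B*N(U)=2\omega^\T\hat B\omega+O(\|\omega\|^3).
\label{hess}
\end{equation}
A stationary $[M]$ is a mean if and only if $B*N(U)\ge0$ for all $U$.

For $\kappa$ in $\R^3$, let $Q_\kappa$ be the symmetric matrix with diagonal entries $\|\kappa\|^2-2\kappa_i^2$ and off-diagonal entries $-\kappa_j\kappa_k/2$. Put
\[
z(\kappa)=\sum_{a=1}^3e^{2\pi\mathrm{i}a/3}\kappa_a^2,\qquad E(\theta)=\diag\{\cos(\theta+2\pi a/3)\}_{a=1,2,3}.
\]
Then $Q_\kappa*N=\kappa^\T N\kappa$, $Q_\kappa*Q_\kappa=-|z(\kappa)|^2$ and $\kappa^\T E(\theta)\kappa=\re\{e^{\mathrm{i}\theta}z(\kappa)\}$.

\begin{theorem}
Let $B$ be any symmetric $3\times3$ matrix. Then $B*N(U)\ge0$ for all $U$ in $SO(3)$ if and only if one of the following holds:
\begin{enumerate}
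\item[(i)] $B$ is the sum of an element of $L$ and at most three matrices $Q_\kappa$;
\item[(ii)] $B*B=-\rho^2$ with $\rho>0$, and $B-\rho E(\theta)$ is positive semidefinite for all $\theta$.
\end{enumerate}
In case (ii), $B*N(U)=0$ for at most four orientations $[U]$.
\end{theorem}

\begin{proof}
Condition (i) is sufficient because $N(U)$ is positive semidefinite and lies in $L$. When $B*B=-\rho^2<0$, put $q=\kappa^\T B\kappa$ and $R_\kappa=Q_\kappa+q\rho^{-2}B$. Then
\begin{equation}
R_\kappa*B=0,\quad R_\kappa*R_\kappa=q^2\rho^{-2}-|z(\kappa)|^2,\quad R_\kappa*N=\kappa^\T N\kappa+q\rho^{-2}B*N .
\label{R}
\end{equation}
Condition (ii) says that $q\ge\rho|z(\kappa)|$ for all $\kappa$.

Suppose (ii) holds. The trigonometric polynomial $\det\{B-\rho E(\theta)\}$ is non-negative, with leading term $-(\rho^3/4)\cos3\theta$, so it has at most three zeros. In particular $B$ is positive definite, since a null vector of $B$ would be a null vector of every $B-\rho E(\theta)$. For $\kappa\ne0$, $R_\kappa$ has positive trace and so lies in $L$. Taking $\kappa$ in the kernel of $N=N(U)$ in (\ref{R}) gives $B*N(U)\ge0$.

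If equality holds with $N\ne0$ then $R_\kappa$ lies on the ray of $N$. Hence $q=\rho|z(\kappa)|$, and $\kappa$ is a null vector of some $B-\rho E(\theta)$. Such a matrix cannot vanish on a plane. On that plane $e^{\mathrm{i}\theta}z$ would be real and non-negative. Its imaginary part, a singular traceless diagonal form, would be a multiple of $\kappa_j^2-\kappa_k^2$. But on the planes $\kappa_j=\pm\kappa_k$ its real part is then $\pm(\kappa_i^2-\kappa_j^2)$, which changes sign.

So there are at most three lines of vectors $\kappa$ and at most three rays of matrices $N$. None is exceptional, since $e_ie_i^\T$ has a 2-dimensional kernel and the null vector $s$ of $3I-ss^\T$ has $z(s)=0<q$. Lemma 1(iii) gives at most three zeros besides $[I]$.

Conversely, suppose that $B*N(U)\ge0$ for all $U$. The matrices in $\partial L$ with trace 1 form a 4-sphere. Those with $B*N<0$ form a connected open subset $\Omega$. By Lemma 1(ii), a singular matrix in $\Omega$ has a null vector on the curve $\kappa_1\kappa_2\kappa_3(\kappa_1^2-\kappa_3^2)=0$. Each $\kappa$ accounts for at most a conic, so these matrices form a semialgebraic set of dimension at most 2. Such a set does not disconnect $\Omega$. Hence either no matrix in $\Omega$ is positive definite, or $\Omega$ is non-empty and all its matrices are positive semidefinite.

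In the first case, the convex set of positive definite $N$ with $B*N<0$ misses $\partial L$. If it met $L$ it would lie in $L$. Then $L$ would contain $xx^\T$ for an open set of vectors $x$, whereas $xx^\T*xx^\T=-3\sum x_j^2x_k^2$. So $B*N\ge0$ for all positive definite $N$ in $L$. As $I$ is interior to both $L$ and the positive semidefinite cone, $B$ lies in the sum of their dual cones. This is (i).

In the second case, note that $N_\epsilon=\diag\{\epsilon,-\epsilon/(1+\epsilon),1\}$ lies in $\partial L$ and is indefinite for $\epsilon>0$. So $\Omega$ is neither empty nor dense, and therefore $B*B=-\rho^2<0$. The self-dual cone $L\cap B^\perp$ in $B^\perp$ is generated by the boundary of $\Omega$, so it consists of positive semidefinite matrices. By (\ref{R}), $R_\kappa\in L$, and $|q|\ge\rho|z(\kappa)|$ for all $\kappa$. Since $z$ vanishes on only four lines, $q$ has constant sign. If it were negative then $e_3e_3^\T\in\Omega$, and a multiple of $N_\epsilon$ would lie in $\Omega$ for small $\epsilon$. Hence (ii) holds.
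\end{proof}

\subsection{Tied means}

Theorem 2 also restricts the exposed faces of $\cM_O$.

\begin{proposition}
If $K=O$ and $\bar t\ne0$ then the set of sample means is one of the following: a set of at most four orientations; the set of all cubes with a given fourfold axis; the set of all $[U]$ with $u_a^\T Su_a=0$ for $a=1,2,3$, for a given non-zero traceless symmetric $S$.
\end{proposition}

\begin{proof}
Rotate one mean to $[I]$. Only case (i) of Theorem 2 remains. At another mean, $N(U)$ is orthogonal to every summand of $B$. If the summand in $L$ is non-zero, or two of the vectors $\kappa$ are independent, then $N(U)$ is confined to one ray. This gives at most one further mean, unless the ray is exceptional. The ray of $e_ie_i^\T$ consists of the $N(U)$ with $\sum_au_{ai}^2(1-u_{ai}^2)=0$, and gives the second possibility. The ray of $3I-ss^\T=2Q_s$, and the remaining case $B=Q_\kappa$, give the third, with $x^\T Sx$ equal to $s^\T m(x)$ and $\kappa^\T m(x)$, respectively.
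\end{proof}

\section{Sums of squares of bounded degree}

\subsection{A general bound}

A translate of a function $g$ on $SO(3)$ is a function $U\mapsto g(VUV')$ with $V,V'$ in $SO(3)$. Let $R(\phi)$ be the rotation through $\phi$ about $e_3$. Call $g$ axial if there are integers $p>|q|$ such that $g\{R(p\phi)UR(q\phi)\}=g(U)$ for all $\phi$ and $U$.

\begin{proposition}
Let $\cP$ be a compact semialgebraic set of non-negative polynomials of bounded degree on $SO(3)$. Suppose that
\begin{enumerate}
\item[(a)] at every zero of every member of $\cP$, the Hessian has rank at least 2;
\item[(b)] the members with infinitely many zeros are translates of finitely many axial polynomials.
\end{enumerate}
Then there is an integer $k$ such that every member of $\cP$ is a sum of squares of polynomials of degree at most $k$.
\end{proposition}

The proof occupies the rest of this section. The use of infinitesimal coefficients follows the treatment of curves by Scheiderer (2018a). Lemma 2 is a variant of arguments in Burgdorf et al.\ (2012). Lemma 3 is an algebraic form of the splitting lemma of singularity theory, and reduces the problem to a curve that varies with the polynomial.

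\subsection{Infinitesimal coefficients}

Enlarge $\cP$ to contain all translates of its members, and suppose that the conclusion fails. Then there are $g_n$ in $\cP$, converging to some $\bar g$, such that $g_n$ is not a sum of squares of polynomials of degree at most $n$. If $\bar g$ has infinitely many zeros, translate so that $\bar g$ is axial and, for every $n$, is the nearest of its translates to $g_n$ in the $L^2$ norm.

Take an ultrapower of $\R$ over a free ultrafilter on the positive integers. It is a real closed field. Let $\cO$ be its ring of finite elements, and let $A$ be the ring of polynomials on $SO(3)$ with coefficients in $\cO$. The sequence $(g_n)$ defines $g\in A$, which is non-negative at all points of $SO(3)$ with entries in $\cO$. It is enough to show that $g$ is a sum of squares in $A$, since infinitely many $g_n$ are then sums of squares of a fixed degree.

For $f\in A$, let $\bar f$ be the real polynomial obtained by taking standard parts. For $x\in SO(3)$, let $A_x$ be the localization of $A$ at $\fm_x=\{f:\bar f(x)=0\}$. The valuation ring $\cO$ is Henselian, which has two standard consequences (Stacks Project, Tag 04GG).
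\begin{enumerate}
\item[(H1)] If $\bar f_1,\bar f_2,\bar f_3$ are local coordinates vanishing at $x$ then $f_1,f_2,f_3$ have a common zero with entries in $\cO$ and standard part $x$.
\item[(H2)] If $x$ is an isolated point of the complex variety $\bar f_1=\bar f_2=\bar f_3=0$ then $A_x/(f_1,f_2,f_3)$ is a finitely generated $\cO$-module and a direct factor of the ring $A/(f_1,f_2,f_3)$.
\end{enumerate}

Say that $g$ is definite on an ideal $J$ of $A_x$ if $g=F^\T hF$, where $F$ is a finite vector of generators of $J$ and $h$ is a symmetric matrix over $A_x$ with $\bar h(x)$ positive definite. This does not depend on the generators. Indeed, if $G=\Phi F$ and $F=\Psi G$ then $g=G^\T\{\Psi^\T(h-\delta\Phi^\T\Phi)\Psi+\delta I\}G$, and the real number $\delta>0$ can be taken small.

\begin{lemma}
Let $J$ be a finitely generated ideal of $A$. If $g\in J^2$ and $g$ is definite on $JA_x$ for every $x$ in $SO(3)$, then $g$ is a sum of squares in $A$.
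\end{lemma}

\begin{proof}
A real polynomial that is positive on $SO(3)$ is a sum of squares (Schm\"udgen, 1991). So is any $f\in A$ with $\bar f>0$. To see this, write $f=\bar f+\sum\beta_lf_l$ with $\beta_l$ infinitesimal and $f_l$ real. For small real $\delta>0$ and large real $C$,
\[
f=(\bar f-\delta)+\sum|\beta_l|(C\pm f_l)+\Big(\delta-C\sum|\beta_l|\Big).
\]

Let $F=(F_1,\dots,F_\nu)^\T$ generate $J$, and write $g=F^\T h_0F$. Clearing denominators gives identities $s_xg=F^\T h_xF$ over $A$, with $\bar s_x$ positive and $\bar h_x$ positive definite near $x$. Take a finite partition of unity $(\chi_x)$ subordinate to these neighbourhoods, and real polynomials $p_x$ uniformly close to $\chi_x/\bar s_x$. Then $g=F^\T hF$, where
\[
h=\sum p_xh_x+\Big(1-\sum p_xs_x\Big)h_0,
\]
and $\bar h$ is positive definite on $SO(3)$.

By approximating a square root, write $h=p^\T p+\delta I+b$, where $p$ is a real polynomial matrix, $\delta>0$ and $|\bar b_{ij}|<\delta/\nu$. The result follows from
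\[
F^\T(\delta I+b)F=\tfrac14\sum_{i,j}\{(\delta/\nu+b_{ij})(F_i+F_j)^2+(\delta/\nu-b_{ij})(F_i-F_j)^2\}. \qedhere
\]
\end{proof}

\subsection{Local structure}

Let $\partial_1,\partial_2$ denote differentiation along rotations, acting on the left, about two fixed axes. Put
\[
Y=(\partial_1g,\partial_2g)^\T,\qquad H=(\partial_iY_j).
\]
By (a), at any zero $x$ of $\bar g$ the axes can be chosen so that $\bar H(x)$ is positive definite.

\begin{lemma}
Suppose that, in a localization of $A$, $H$ is invertible and
\begin{equation}
g\equiv\lambda(F_1^2+F_2^2)\pmod{Y}.
\label{split}
\end{equation}
Then $g\in(Y,F_1,F_2)^2$. Suppose further that the localization is $A_x$, that $\bar H(x)$ is positive definite, that $\bar\lambda(x)>0$, and that $\bar Y$, $\bar F_l$ and $\partial_i\bar F_l$ vanish at $x$. Then $g$ is definite on $(Y,F_1,F_2)$.
\end{lemma}

\begin{proof}
Write $g=\lambda\sum F_l^2+a^\T Y$. Differentiation gives
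\[
Ha=Y-(\partial a)Y-\sum_l(F_l\,\partial\lambda+2\lambda\,\partial F_l)F_l .
\]
Substituting for $a$ gives $g=\lambda\sum F_l^2+Y^\T QY+\sum F_l\,b_l^\T Y$ with $Q$ symmetric. Under the further assumptions, $\bar b_l(x)=0$. Two differentiations at $x$ give $\bar H=2\bar H\bar Q\bar H$ there, so $\bar Q(x)$ is positive definite.
\end{proof}

\begin{lemma}
Let $x$ be a zero of $\bar g$ with $\bar H(x)$ positive definite. Suppose that
\begin{equation}
eg\equiv\eta\varphi\pmod{Y},
\label{factor}
\end{equation}
where $e,\varphi\in A$, $\bar e(x)=1$, $0<\eta\in\cO$, and $\bar\varphi$ does not vanish identically near $x$ on the curve $\bar Y=0$. Then there is a finitely generated ideal $\fa_x$ of $A$, contained in no maximal ideal other than $\fm_x$, such that $g$ is definite on the ideal $(Y)+\eta^{1/2}\fa_x$ of $A_x$. If $\bar\varphi(x)\ne0$ then $\fa_x=A$.
\end{lemma}

\begin{proof}
Choose a real polynomial $v$ with $v=\partial_1v=\partial_2v=0$ and $\mathrm{d}v\ne0$ at $x$. Then $\bar Y_1,\bar Y_2,v$ are local coordinates. Let $m$ be the order of vanishing of $\bar\varphi$ at $x$ on the curve. If $m>0$ then, by (H2) and Nakayama's lemma, $A_x/(Y,\varphi)$ is spanned over $\cO$ by $1,v,\dots,v^{m-1}$. So there is a monic polynomial $w$ of degree $m$, with infinitesimal lower coefficients, such that $w(v)\equiv\gamma\varphi\pmod Y$ for some $\gamma\in A_x$. If $m=0$, take $w=1$. Comparison of orders shows that $\bar\gamma(x)\ne0$.

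For each infinitesimal $v_0$, (H1) gives a point infinitely close to $x$ with $Y=0$ and $v=v_0$. At this point $\varphi\ge0$ by (\ref{factor}), so $\bar\gamma(x)w(v_0)\ge0$. All roots of $w$ are infinitesimal. It follows that $\bar\gamma(x)>0$ and that the real roots have even multiplicities. Hence $w=w_1^2+w_2^2$ with $w_1,w_2$ over $\cO$, where $(w_1,w_2)=(1,0)$ if $m=0$.

Now (\ref{split}) holds with $F_l=\eta^{1/2}w_l(v)$ and $\lambda=(e\gamma)^{-1}$. The $\bar F_l$ vanish at $x$ because $\bar g$ does, and the $\partial_i\bar F_l$ vanish by the choice of $v$. So Lemma 3 applies. Let $\fa_x$ be the kernel of $A\to A_x/(Y,w_1(v),w_2(v))$. If $m>0$, the target is a local quotient of $A_x/(Y,\varphi)$, so (H2) shows that the map is onto and that its kernel is finitely generated.
\end{proof}

\subsection{Completion of the proof}

Membership of an ideal can be checked in the localizations at maximal ideals. If $\bar g$ has finitely many zeros, apply Lemma 4 at each of them with $e=\eta=1$ and $\varphi=g$. Then $Y\subset\fa_x$, and $J=\prod\fa_x$ satisfies the conditions of Lemma 2.

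Suppose therefore that $\bar g$ is axial. By (a), its zero set consists of finitely many orbits $\phi\mapsto R(p\phi)UR(q\phi)$. Take $\partial_1,\partial_2$ about $e_1,e_2$. The tangent to an orbit is the rotation vector $pe_3+qUe_3$, which has non-zero third entry. So $\bar H$ is positive definite on the orbit. Its determinant is constant there, because the action only rotates the pair $\partial_1,\partial_2$.

Let $\fp$ be the prime ideal of real polynomials vanishing on one such orbit. Let $C$ be its set of real zeros and $\R[C]$ its quotient ring. Since $\det\bar H$ is a non-zero constant in $\R[C]$, the scheme $\bar Y=0$ is a smooth curve at every complex zero of $\fp$. Hence $\R[C]$ is a direct factor of the coordinate ring of that scheme. In particular, distinct ideals $\fp$ are comaximal.

Let $\epsilon\in\cO$ be given by the sequence $\|g_n-\bar g\|$, so that $g\equiv\bar g\pmod\epsilon$. Assume first that $\epsilon>0$. For $g'$ in $\cP$ near $\bar g$, the equations $\partial_1g'=\partial_2g'=0$ define a curve near $C$. Let $\mu(g')$ be the maximum of $g'$ on that curve. The function $\mu$ is continuous and semialgebraic. By (b), it vanishes only at translates of $\bar g$. By \L ojasiewicz's inequality (Bochnak et al., 1998, Corollary 2.6.7), a power of the distance from these translates is bounded by a multiple of $\mu$. Thus
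\begin{equation}
\epsilon^{M-1}\le c\,\mu(g)
\label{loj}
\end{equation}
for some integer $M\ge2$ and real $c$.

Idempotents lift modulo nilpotent ideals. So there is $e\in A$, idempotent modulo $(Y,\epsilon^M)$, such that $S=A/(Y,\epsilon^M,1-e)$ satisfies $S/\epsilon S=(\cO/\epsilon)\otimes\R[C]$. Let $f_l$ be real polynomials representing a basis of $\R[C]$. They span $S$ over $\cO$, because $\epsilon$ is nilpotent in $S$. Therefore
\[
eg\equiv e\sum\beta_lf_l+\epsilon^M\psi\pmod Y
\]
for finitely many $\beta_l\in\cO$ and some $\psi\in A$. Put $\eta=\max|\beta_l|$. Evaluate at a point where $\mu(g)$ is attained and use (\ref{loj}). This shows that $\eta>0$ and $\epsilon^{M-1}\in\eta\cO$. So (\ref{factor}) holds with
\[
\varphi=e\sum(\beta_l/\eta)f_l+(\epsilon^M/\eta)\psi,
\]
and $\bar\varphi\ne0$ in $\R[C]$. Thus $\bar\varphi$ has finitely many zeros on $C$, and $\eta$ is infinitesimal. Using Lemma 4, define
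\[
\fb=(Y,\eta^{1/2},1-e),\qquad J_\fp=(Y)+\fb\prod_{x\in C}\fa_x ,
\]
where all but finitely many factors are $A$.

Let $\fm$ be a maximal ideal containing $J_\fp$. Then $\fm$ contains $\fb$, hence $\epsilon$, and hence $\fp$. So $e$ and $H$ are invertible in $A_\fm$. As $e(1-e)\in(Y,\eta)$, it follows that $\fb A_\fm=(Y,\eta^{1/2})$. If $\fm=\fm_x$ with $x\in C$ then $g$ is definite on $J_\fp A_x$ by Lemma 4. For any other $\fm$, $J_\fp A_\fm=(Y,\eta^{1/2})$, and $g$ lies in the square of this ideal by (\ref{factor}) and Lemma 3.

If $\epsilon=0$ then $eg\equiv0\pmod Y$. The same conclusions then follow from Lemma 3 with $F_1=F_2=0$ and $J_\fp=(Y,1-e)$.

In either case, the $J_\fp$ are pairwise comaximal, and their product $J$ satisfies $g\in J^2$. Also $g$ is definite on $JA_x$ at every zero of $\bar g$. At any other $x$, $JA_x=A_x$ and $\bar g(x)>0$. Lemma 2 completes the proof of Proposition 2. \qed

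\section{Proof of Theorem 1}

It is enough to find $k$ such that every non-negative affine function $g$ of $t_K$ is a sum of squares of polynomials of degree at most $k$. Then $\Lambda(t_K)$ satisfies every affine inequality that holds on $\cM_K$. After subtracting a constant and rescaling, it may be assumed that $g=1-f$, where $f$ is linear in $t_K$ and has maximum 1. These functions form a compact semialgebraic set $\cP_K$, which is invariant under left translation.

\subsection{Cyclic and dihedral groups}

Since $\cP_{D_r}\subset\cP_{C_r}$, it suffices to check (a) and (b) for $C_r$. If $\zeta$ is the stereographic coordinate of $u_3$ then
\[
u_1+\mathrm{i}u_2=e^{\mathrm{i}\psi}\,(1-\zeta^2,\ \mathrm{i}(1+\zeta^2),\ -2\zeta)^\T/(1+|\zeta|^2)
\]
for some angle $\psi$. Thus $f=\re\{e^{\mathrm{i}r\psi}F(\zeta)\}/(1+|\zeta|^2)^r$, where $F$ is a complex polynomial of degree at most $2r$. Move a maximum to $\zeta=\psi=0$. Then $F=1+b\zeta^2+\cdots$ and, to second order,
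\[
g=r^2\psi^2/2+r|\zeta|^2-\re(b\zeta^2).
\]
This form has rank at least 2, so (a) holds.

At a maximum, $\bar\zeta=\sigma(\zeta)$, where $\sigma=F'/(2rF-\zeta F')$; compare Friedland \& Wang (2020). Suppose that there are infinitely many maxima. Then $\sigma$ composed with its complex conjugate is the identity, so $\sigma$ is a M\"obius map and the maximizing values of $\zeta$ lie on a circle. Rotate this circle to $|\zeta|=\text{constant}$. Then $\zeta F'/F$ takes one value infinitely often, so $F=b\zeta^j$ with $0<j<2r$. The normalization fixes $|b|$, and a right translation makes $b$ positive. The resulting $g$ is axial with $(p,q)=(r,j-r)$. This proves (b).

\subsection{The tetrahedral group}

Here $f(U)=a(u_1,u_2,u_3)$ for a traceless symmetric tensor $a$. Refer $a$ to a maximizing frame. Then $a_{123}=1$, $a_{ijj}=a_{ikk}=b_i$, say, and $a_{iii}=-2b_i$. To second order in the rotation vector,
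\[
g=2\|\omega\|^2-5(b_1\omega_2\omega_3+b_2\omega_3\omega_1+b_3\omega_1\omega_2).
\]
If this form had rank 1 then, after reversing two axes if necessary, every $b_i$ would be $-4/5$. The frame of cyclic permutations of $(2,2,-1)^\T/3$ would then give $f=1/9+20b_1/9=-5/3$. Replacing $(u_1,u_2,u_3)$ by $(u_2,u_1,-u_3)$ changes the sign of $f$, which contradicts $\max f=1$. So (a) holds.

Suppose that there are infinitely many maxima. At infinitely many of them the Hessian is singular, that is,
\[
64-100\|b\|^2-250\,b_1b_2b_3=0 .
\]
The matrix $G_{ij}=\sum_{k,l}a_{ikl}a_{jkl}$ has diagonal entries $4b_i^2+2\|b\|^2+2$ and off-diagonal entries $4b_i-b_jb_k$. Its invariants do not depend on the frame. The trace fixes $\|b\|^2$, and hence $b_1b_2b_3$. Also $\tr(G^2)$ is $15\sum b_i^4$ plus a polynomial in these two quantities. So $b$ takes only finitely many values at these maxima, and $a$ has an infinite stabilizer. Up to rotation and scale there is only one such tensor, the zonal harmonic, for which $g$ is axial with $q=0$. This proves (b).

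\subsection{The octahedral group}

Condition (b) fails for $\cP_O$, because of the family of curves of tied means in Proposition 1. Theorem 2 allows the offending functions to be separated off.

Up to left translation, each member of $\cP_O$ is $g_B(U)=B*N(U)$ for some $B$ as in Theorem 2. The functions
\[
Q_\kappa*N(U)=\sum_a\{\kappa^\T m(u_a)\}^2
\]
are sums of squares of quadratics, and each element of $L$ is a sum of two elements of $\partial L$. It is therefore enough to treat the set $\cP$ of left translates of those $g_B$ in $\cP_O$ for which $B\in\partial L$ or $B$ satisfies (ii). This set is semialgebraic. It is compact, because a limit of matrices satisfying (ii) with $\rho\to0$ lies in $\partial L$.

By Theorem 2 and Lemma 1(iii), such a $g_B$ has finitely many zeros unless $B$ is on an exceptional ray. In that case $g_B$ is a translate of a multiple of
\[
\sum_au_{a3}^2(1-u_{a3}^2)\qquad\text{or}\qquad\sum_a(3u_{a3}^2-1)^2 .
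\]
Both are axial, so (b) holds. The zeros of either function are all equivalent under its symmetries. Its Hessian there has rank at least 2 by (\ref{hess}), since (\ref{hat}) shows that $\hat B$ has rank at least 2 for every non-zero $B$ in $L$.

Finally, suppose that a member of $\cP$ has Hessian of rank at most 1 at some zero. Move that zero to $I$ and write the function as $g_B$, so that $\hat B=hh^\T$ with $h\ne0$. Then $B*B=-\|h\|^4$ and $B_{ii}=\|h\|^2-2h_i^2$. Condition (ii) of Theorem 2 would require every $B_{ii}\ge\|h\|^2$, so (i) holds. Each summand of $B$ then has Hessian of rank at most 1. The summand in $L$ must vanish. The matrix $\hat Q_\kappa=\{3\diag(\kappa_i^2)-\kappa\kappa^\T\}/2$ has rank 1 only if $\kappa$ is a multiple of some $e_i$. Hence $g_B$ is a multiple of $d_i$, which vanishes on all rotations about $e_j$. It is then one of the functions of the previous paragraph, a contradiction. So (a) holds, and Theorem 1 is proved. \qed

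\section{Example}

A cubic crystal has four annealing twins, obtained by rotating it through $60^\circ$ about its threefold axes. Take these as the sample. By symmetry, $\bar t$ is a multiple of the tensor of the parent crystal, and the multiplier is $-13/27$. In the frame of any one twin, with suitably labelled axes, $\bar d_i=112/729$, $\bar c_i=52/729$ and $\bar y=0$. By (\ref{B}), $B$ is a positive multiple of the matrix with diagonal entries 13 and off-diagonal entries 7. For this matrix, $\rho=9$ and
\[
\det\{B-\rho E(\theta)\}=(729/4)(1-\cos3\theta).
\]
Since $B-\rho E(\theta)$ is positive definite at $\theta=\pm\pi/3$ and $\theta=\pi$, condition (ii) of Theorem 2 holds. The sample has exactly four means, the observations themselves. The bound in Proposition 1 is therefore attained.

More generally, let $B$ have diagonal entries 1 and off-diagonal entries $\gamma\ge0$. By (\ref{hess}), the candidate is a non-degenerate local maximum whenever $\gamma<1$. It is a mean only when $\gamma\le7/13$, because the frame with rows $(7,4,4)/9$, $(4,-8,1)/9$, $(4,1,-8)/9$ makes $B*N(U)$ a positive multiple of $7-13\gamma$.

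\section*{References}
{\small
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 0pt}
\item Adams, B.L., Kalidindi, S.R. \& Fullwood, D.T. (2013). \emph{Microstructure-Sensitive Design for Performance Optimization}. Butterworth-Heinemann.
\item Arnold, R., Jupp, P.E. \& Schaeben, H. (2018). Statistics of ambiguous rotations. \emph{J. Multivariate Anal.} 165, 73--85. arXiv:1701.01579.
\item Azzi, P., Desmorat, R., Kolev, B. \& Priziac, F. (2022). The distance to cubic symmetry class as a polynomial optimization problem. arXiv:2203.14562.
\item Bochnak, J., Coste, M. \& Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\item Burgdorf, S., Scheiderer, C. \& Schweighofer, M. (2012). Pure states, nonnegative polynomials and sums of squares. \emph{Comment. Math. Helv.} 87, 113--140.
\item Cifuentes, D., Agarwal, S., Parrilo, P.A. \& Thomas, R.R. (2022). On the local stability of semidefinite relaxations. \emph{Math. Program.} 193, 629--663.
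\item Friedland, S. \& Wang, L. (2020). Spectral norm of a symmetric tensor and its computation. \emph{Math. Comp.} 89, 2175--2215.
\item Hielscher, R. \& Lippert, L. (2021). Locally isometric embeddings of quotients of the rotation group modulo finite symmetries. \emph{J. Multivariate Anal.} 185, 104764.
\item Kobert, T. \& Scheiderer, C. (2022). Spectrahedral representation of polar orbitopes. \emph{Manuscripta Math.} 169, 185--208.
\item Lasserre, J.B. (2001). Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11, 796--817.
\item Mixon, D.G., Needham, T. \& Willey, N. (2026). Certifiably correct Fr\'echet means in orbit spaces. arXiv:2610.24191.
\item Nie, J. (2014). Optimality conditions and finite convergence of Lasserre's hierarchy. \emph{Math. Program.} 146, 97--121.
\item Palmer, D., Bommes, D. \& Solomon, J. (2020). Algebraic representations for volumetric frame fields. \emph{ACM Trans. Graph.} 39(2), article 16.
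\item Sanyal, R., Sottile, F. \& Sturmfels, B. (2011). Orbitopes. \emph{Mathematika} 57, 275--314.
\item Scheiderer, C. (2018a). Semidefinite representation for convex hulls of real algebraic curves. \emph{SIAM J. Appl. Algebra Geom.} 2, 1--25.
\item Scheiderer, C. (2018b). Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.} 2, 26--44.
\item Schm\"udgen, K. (1991). The $K$-moment problem for compact semi-algebraic sets. \emph{Math. Ann.} 289, 203--206.
\item The Stacks Project. \texttt{https://stacks.math.columbia.edu}.
\end{list}
}

\end{document}
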